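\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}
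\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Lyapunov Exponents and the Pathwise Ergodic Linear-Quadratic Optimal Control Problem with Random Periodic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ergodic linear-quadratic problem with bounded random periodic coefficients, independent from one period to the next, and with controlled diffusion. The running cost is nonnegative and uniformly convex in the control, and it may degenerate in the state. It is averaged along the sample path. No moment condition is imposed on the controls, and the state is only required to grow at exponential rate at most $\gamma\in[0,\infty]$. We show that the problem is governed by one deterministic subspace $\cN_\gamma$, formed by the unobservable states whose Lyapunov exponent is at most $\gamma$. Without any detectability or stabilizability assumption, the optimal cost is a deterministic step function of $\gamma$, no control improves on it with positive probability, and we give a necessary and sufficient condition for it to be finite. Suppose that the system is mean-square stabilizable modulo $\cN_\gamma$, which is necessary for finite cost when the noise is nondegenerate. Then an optimal feedback is given by the unique nonnegative random periodic solution of the stochastic Riccati equation whose kernel at time $0$ is $\cN_\gamma$. For an irreducible system, the least control power that prevents exponential growth is either zero or equal to the least power that sustains a square integrable random periodic solution.
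\end{abstract}

\section{Introduction}

The ergodic linear-quadratic (LQ) problem asks how cheaply a noisy linear system can be kept under control forever. When the noise is additive and the coefficients are constant, the usual notions of exponential stability agree, and the answer is read off from the stabilizing solution of a Riccati equation. With multiplicative noise or random coefficients these notions separate. Almost every trajectory may decay exponentially while the second moment grows exponentially. The theory of random dynamical systems works with the first property, and LQ theory works with the second.

Stochastic LQ theory goes back to Wonham \cite{wo}. For random coefficients, Bismut \cite{bi} found that the Riccati equation becomes a backward stochastic differential equation (BSDE), and Tang \cite{ta,ta2} solved it on finite horizons. Guatteri and Masiero \cite{gm1,gm2} treated infinite horizon and stationary problems. Wu and Zhang \cite{wz} brought the random periodic solutions of Zhao and Zheng \cite{zz} into the subject, with the aim of understanding what these pathwise objects contribute to optimal control. For uncontrolled diffusion, they reduced the expected ergodic cost to one period and found the best mean-square stabilizing feedback. Lin and Touzi \cite{lt} then treated general bounded random coefficients, controlled diffusion and open-loop controls. Both \cite{wz} and \cite{lt} assume mean-square stabilizability and a uniformly positive state weight. Mei, Wei and Yong \cite{mwy} allow indefinite constant weights, and optimize over mean-square stabilizing feedbacks.

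In \cite{wz,lt,mwy} a bound on the second moment of the state is thus built into the problem. A random periodic solution, however, does not need a second moment in order to exist, and the difference matters as soon as the cost does not see the whole state. Consider
\[
\d X_t=(aX_t+u_t)\d t+\alpha X_t\d W^1_t+\d W^2_t,\qquad 2a+\alpha^2>0,
\]
with running cost $u^2$. The least average power that keeps the variance bounded is $2a+\alpha^2$. Yet if $a<\alpha^2/2$, the uncontrolled equation has a stationary solution that attracts every trajectory, at no cost. If $a$ is slightly larger than $\alpha^2/2$, one might expect a weak nonlinear feedback to restore this behaviour cheaply, by tolerating heavy tails. We prove that this is impossible: the whole price $2a+\alpha^2$ has to be paid.

In this paper we solve the pathwise problem in any dimension, for the class of bounded random periodic coefficients of \cite{wz}. The control may enter the diffusion. The running cost is $|H_tx+h_t|^2+|u|^2$, with no rank or detectability condition on $H$. We minimize its upper time average along the sample path, over all adapted controls for which the state grows at exponential rate at most $\gamma$. The case $\gamma=0$ forbids exponential growth, and $\gamma=\infty$ imposes nothing. Let $\cN_\gamma$ be the space of initial states whose free motion is invisible to $H$ and has Lyapunov exponent at most $\gamma$. The main results, Theorems \ref{main} and \ref{rp}, are the following.
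\begin{itemize}[leftmargin=1.5em]
\item There is a constant $V_\gamma\in[0,\infty]$, depending on $\gamma$ only through $\cN_\gamma$, which no control can beat with positive probability while respecting the growth bound. We characterize when $V_\gamma$ is finite, and show that it is then attained from suitable initial states. No stabilizability is assumed here.
\item If the system is mean-square stabilizable modulo $\cN_\gamma$, the stochastic Riccati equation has exactly one nonnegative random periodic solution with $\ker K_0=\cN_\gamma$. Its feedback attains $V_\gamma$ almost surely from every initial state. In general this solution is neither the minimal one nor the mean-square stabilizing one.
\item If the noise is nondegenerate and this stabilizability fails, then almost every trajectory that respects the growth bound has infinite average cost. This is a pathwise counterpart of the uncertainty threshold principle of Athans, Ku and Gershwin \cite{akg}.
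\item If the system is stabilizable modulo $\cN_0$ and the Lyapunov exponent on $\cN_0$ is negative, there is a unique optimal random periodic solution. It may have infinite variance.
\end{itemize}

The difficulty lies in the lower bound. Completing the square leaves a quadratic boundary term and a local martingale. A bound on $\log|X_T|$ controls neither of them, and for the wrong Riccati solution they do not vanish on average. Our main estimate, Proposition \ref{key}, bounds the time average of the truncated squared distance from the state to $\cN_\gamma$ by the average cost, with a constant independent of the truncation level and an error that is only logarithmic in the state. In particular, a random periodic solution of finite cost can have infinite variance only along $\cN_0$. The uniformity in the truncation level allows us to complete the square after a slowly varying cut-off.

The closest earlier result that we know is due to Arapostathis, Biswas and Borkar \cite{abb}. For constant coefficients and additive noise, they identify the least effort that makes a linear diffusion positive recurrent, also among nonlinear feedbacks, in terms of the unstable eigenvalues. The same quantity appears in \cite{bmf} as a signal-to-noise threshold. Corollary \ref{bode} extends this formula to random periodic systems, where an additional term appears. Almost sure optimality for regulators with additive noise was studied by Leizarowitz \cite{le}, and general criteria for pathwise optimality are given in \cite{ddt}. Ranade and Sahai \cite{rs} compare tightness with moment stability for scalar systems, without charging for the control. For deterministic systems, the link between nonnegative Riccati solutions and unobservable modes is classical \cite{ku,ph}. The spaces $\cN_\gamma$ come from the filtration of Furstenberg and Kifer \cite{fk} and Hennion \cite{he}. We use throughout that the coefficients of different periods are independent, as they are in \cite{wz}. This covers constant and deterministic periodic coefficients, but not the general coefficients of \cite{gm2,lt}.

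Section 2 introduces $\cN_\gamma$ and the stabilizability condition, and proves a uniform expansion property. Section 3 contains the pathwise estimates for the state equation. In Section 4 we formulate the control problem and solve the stochastic Riccati equation. Section 5 gives the optimal controls, followed by consequences and examples.

\section{Stabilizability modulo a Lyapunov subspace}

Let $(\Omega,\sF,\mathbb P)$ be the completed two-sided Wiener space of a $d$-dimensional Brownian motion $W$, with shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Each $\theta_t$, $t\neq0$, is ergodic. Let $\sF_{s,t}$ be the completed $\sigma$-field generated by the increments of $W$ between $s$ and $t$, and put
\[
\sF_t=\sF_{-\infty,t},\qquad \mathbb F=\{\sF_t\}_{t\ge0},\qquad \mathbb F^0=\{\sF_{0,t}\}_{t\ge0}.
\]
The past is included so that random periodic solutions can be realized on $\Omega$. Matrices carry the operator norm, and a repeated superscript $i$ is summed from $1$ to $d$. The letter $c$ denotes positive constants that may depend on the coefficients and on $\gamma$. They never depend on the control, on the initial state, or on the parameters $r$ and $\eps$ used below.

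\begin{defn}
Fix $\tau>0$. A process $f$ is \emph{random periodic} if $f_{t+\tau}=f_t\circ\theta_\tau$ for $t\ge0$. The space of bounded, $\mathbb F^0$-progressively measurable, random periodic processes is denoted by $\mathscr B_\tau$.
\end{defn}

The restrictions of $f\in\mathscr B_\tau$ to successive periods are independent and identically distributed. We consider the state equation in $\R^n$, with control in $\R^m$,
\begin{equation}\label{state}
\d X_t=(A_tX_t+B_tu_t+b_t)\d t+(C^i_tX_t+D^i_tu_t+\sigma^i_t)\d W^i_t,\qquad t\ge0,
\end{equation}
and the running cost
\begin{equation}\label{cost}
F_t=|H_tX_t+h_t|^2+|u_t|^2 .
\end{equation}
The following is our only standing assumption.

\begin{ass}
\textbf{(A)} $A,B,C^i,D^i,b,\sigma^i,H,h\in\mathscr B_\tau$.
\end{ass}

\begin{rmk}\label{reduction}
The cost in \cite{wz} is $\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle+2\langle q,x\rangle+2\langle\rho,u\rangle$. Suppose that $R$ is uniformly positive definite, $Q-S^\top R^{-1}S=H^\top H$ and $q-S^\top R^{-1}\rho=H^\top h$. Taking $R^{1/2}(u+R^{-1}(Sx+\rho))$ as the new control gives \eqref{state} and \eqref{cost}, up to a term in $\mathscr B_\tau$ that shifts all average costs by one constant. The positivity assumption of \cite{wz} is the case where $H^\top H$ is uniformly positive definite.
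\end{rmk}

A \emph{pair} $(X,u)$ consists of an $\mathbb F$-progressively measurable $u$, with $\int_0^T|u_t|^2\d t<\infty$ a.s.\ for all $T$, and a solution $X$ of \eqref{state} with an $\sF_0$-measurable initial state. No integrability in $\omega$ is required. A \emph{homogeneous pair} is a pair for the data $b=\sigma^i=0$, and its running cost is $F^0_t=|H_tX_t|^2+|u_t|^2$. The growth rate of a process is
\[
\Lambda(X)=\limsup_{t\to\infty}\frac1t\log|X_t| .
\]

Let $\d\Phi_t=A_t\Phi_t\d t+C^i_t\Phi_t\d W^i_t$, $\Phi_0=I_n$, and write $\Phi_{t,s}=\Phi_t\Phi_s^{-1}$. For all $p,T>0$, the conditional $p$-th moment of $\sup_{s\le t\le s+T}|\Phi_{t,s}^{\pm1}|$ given $\sF_s$ is bounded uniformly in $s$. As in \cite{wz}, $\Phi_{k\tau+t,k\tau}=\Phi_t\circ\theta_{k\tau}$ is independent of $\sF_{k\tau}$. Hence the matrices $G_k=\Phi_{(k+1)\tau,k\tau}$ are i.i.d.

A deterministic subspace $\cZ$ is \emph{invariant} if $\Phi_\tau\cZ=\cZ$ a.s. By the subadditive ergodic theorem, its top Lyapunov exponent
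\[
\chi(\cZ)=\lim_{t\to\infty}\frac1t\log\big|\Phi_t|_{\cZ}\big|=\inf_{N\ge1}\frac1{N\tau}\E\log\big|\Phi_{N\tau}|_{\cZ}\big|
\]
is deterministic, with $\chi(\{0\})=-\infty$.

\begin{defn}
For $\gamma\in[0,\infty]$, set
\[
\cO=\{x\in\R^n: H_t\Phi_tx=0\ \ \d t\otimes\d\mathbb P\text{-a.e.}\},\qquad
\cN_\gamma=\{x\in\cO:\Lambda(\Phi x)\le\gamma\ \text{a.s.}\}.
\]
\end{defn}

Both are linear subspaces. They are invariant, by Fubini's theorem and the independence of $\Phi_\tau$ and $\sF_{\tau,\infty}$. Also $\chi(\cN_\gamma)\le\gamma$ and $\cN_\infty=\cO$. As $\gamma$ increases, $\cN_\gamma$ increases at most $n$ times, each time at a value $\gamma=\chi(\cN_\gamma)$.

From now on $\gamma$ is fixed. We write $\cN=\cN_\gamma$, and denote by $\pi$ and $\pi'$ the orthogonal projections onto $\cN^\perp$ and $\cO^\perp$. Invariance gives $\pi G_k^{\pm1}=\pi G_k^{\pm1}\pi$. Since $\cN\subset\cO$, the cost on $[k\tau,\infty)$ of a given control depends on $X_{k\tau}$ only through $\pi X_{k\tau}$.

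\begin{defn}
A homogeneous pair is \emph{stabilizing} if it is $\mathbb F^0$-adapted and
\[
\E\int_0^\infty|u_t|^2\d t+\sum_{k\ge0}\E|\pi X_{k\tau}|^2<\infty .
\]
The initial states of such pairs form a subspace $\cS_\gamma\supset\cN_\gamma$. The system is \emph{stabilizable modulo $\cN_\gamma$} if $\cS_\gamma=\R^n$.
\end{defn}

Stabilizing pairs satisfy $\E\int_0^\infty F^0_t\d t<\infty$, by the usual $L^2$ estimate on each period. The stabilizability condition of \cite{wz} implies ours for every $\gamma$. The converse is false.

\begin{exam}
Let $n=d=1$, $B=C=D=H=0$, and $A_t=a+\sin(W_t-W_{k\tau})$ for $k\tau\le t<(k+1)\tau$. Then $\chi(\R)=a$, while $e^{-2a\tau}\E\Phi_\tau^2$ is a constant larger than $1$ by Jensen's inequality. For small $a<0$ we have $\cN_0=\cS_0=\R$, although $\E\Phi_t^2$ grows exponentially and the control has no effect.
\end{exam}

The next two lemmas control the component of the state in $\cN$.

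\begin{lem}\label{forcing}
Let $\chi(\cN)\le\beta$. Almost surely, every sequence $z_{k+1}=G_kz_k+e_k$ in $\cN$ with $\limsup_k\frac1{k\tau}\log|e_k|\le\beta$ satisfies $\limsup_k\frac1{k\tau}\log|z_k|\le\beta$.
\end{lem}

\begin{proof}
We may assume that $\cN\ne\{0\}$ and $\beta<\infty$. Given $\eps>0$, choose $N$ with $\E\log\big|\Phi_{N\tau}|_\cN\big|\le(\beta+\eps)N\tau$. Split a product of the $G_k$ along the blocks $[lN\tau,(l+1)N\tau]$. Apply the strong law of large numbers to the complete blocks, and $\max_{j\le k}\log^+|G_j|=o(k)$ to the two incomplete ones. This gives
\[
\log\big|\Phi_{k\tau,j\tau}|_\cN\big|\le(\beta+\eps)(k-j)\tau+o(k),\qquad\text{uniformly in }j\le k .
\]
Insert this in $z_k=\Phi_{k\tau}z_0+\sum_{j=1}^k\Phi_{k\tau,j\tau}e_{j-1}$ and let $\eps\downarrow0$.
\end{proof}

\begin{lem}\label{growth}
If a pair, or a homogeneous pair, satisfies
\[
\sup_k\E\Big(|\pi X_{k\tau}|^2+\int_{k\tau}^{(k+1)\tau}|u_t|^2\d t\Big)<\infty,
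\]
then $\log^+|\pi X_{k\tau}|=o(k)$ and $\Lambda(X)\le\gamma$ a.s.
\end{lem}

\begin{proof}
Put $z_k=(I_n-\pi)X_{k\tau}$. On $[k\tau,(k+1)\tau]$, the process $X_t-\Phi_{t,k\tau}z_k$ solves the state equation from $\pi X_{k\tau}$. Its supremum is bounded in $L^2$ uniformly in $k$, so it is $O(k)$ a.s.\ by the Borel--Cantelli lemma. Thus $z_{k+1}=G_kz_k+O(k)$, and Lemma \ref{forcing} applies with $\beta=\gamma$. Finally, $\log\sup_{k\tau\le t\le(k+1)\tau}|\Phi_{t,k\tau}|=o(k)$ a.s.
\end{proof}

Modulo $\cN$, every state is either seen by the cost or expanded by the free motion. Part (ii) below is a uniform version of the theorem of Furstenberg and Kifer \cite{fk}, and it is proved by their method of stationary measures.

\begin{prop}\label{expand}
There are a multiple $\ell$ of $\tau$ and $\delta\in(0,1)$ such that
\begin{enumerate}[label=\rm(\roman*)]
\item $\mathbb P\big(\int_0^\ell|H_t\Phi_tx|^2\d t\ge\delta|\pi'x|^2\big)\ge\delta$ for all $x\in\R^n$;
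\item $\E\log\big(|\pi\Phi_\ell x|/|\pi x|\big)\ge\gamma\ell+1$ whenever $|\pi'x|<\delta|\pi x|$.
\end{enumerate}
\end{prop}

\begin{proof}
The kernels of $\E\int_0^T\Phi_t^\top H_t^\top H_t\Phi_t\d t$ decrease to $\cO$, so they equal $\cO$ for large $T$. For each large $\ell$, the integral in (i) therefore has mean at least $c^{-1}|\pi'x|^2$ and second moment at most $c|\pi'x|^4$. The Paley--Zygmund inequality gives (i).

If $\cN=\cO$, then (ii) is vacuous. Otherwise $\gamma<\infty$. Let $\Sigma$ be the unit sphere of $\cO\cap\cN^\perp$. We claim that there are arbitrarily large $N$ with
\begin{equation}\label{sphere}
\E\log|\pi\Phi_{N\tau}y|\ge\gamma N\tau+2\qquad\text{for all }y\in\Sigma .
\end{equation}
Suppose instead that for each large $N$ some $y_N\in\Sigma$ violates this. The directions of $\pi\Phi_{k\tau}y$ form a Feller chain on $\Sigma$. Start it at $y_N$ and average its laws over $0\le k<N$. A limit point $\nu$ of these averages is stationary, and $\int\E\log|\pi G_0y|\,\nu(\d y)\le\gamma\tau$. Some ergodic component of $\nu$ satisfies the same inequality. Birkhoff's theorem then provides $y\in\Sigma$ with $\lim_k\frac1{k\tau}\log|\pi\Phi_{k\tau}y|\le\gamma$ a.s. The vectors $z_k=(I_n-\pi)\Phi_{k\tau}y$ satisfy
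\[
z_{k+1}=G_kz_k+(I_n-\pi)G_k\pi\Phi_{k\tau}y .
\]
Lemma \ref{forcing} gives $\Lambda(\Phi y)\le\gamma$ a.s. So $y\in\cN$, a contradiction.

Take $\ell=N\tau$ with $N$ large and satisfying \eqref{sphere}. The function $y\mapsto\E\log|\pi\Phi_\ell y|$ is uniformly continuous on the unit sphere of $\cN^\perp$. If $|\pi'x|<\delta|\pi x|$, then $\pi x/|\pi x|$ is within $2\delta$ of $\Sigma$. Decreasing $\delta$ gives (ii).
\end{proof}

\section{Pathwise estimates and random periodic solutions to SDE}

We use two standard laws of large numbers. First, if $a_k$ is $\sF_{(k+1)\ell}$-measurable and $\sup_k\E a_k^2<\infty$, then
\begin{equation}\label{lln}
\sum_{k<N}(a_k-\E_ka_k)=o(N)\quad\text{a.s.},\qquad\text{where }\E_k=\E(\,\cdot\,|\sF_{k\ell}).
\end{equation}
Second, a continuous local martingale $\mathcal M$ satisfies $|\mathcal M_T|\le\eps\langle\mathcal M\rangle_T+O(1)$ a.s.\ for every $\eps>0$.

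Fix an arbitrary pair $(X,u)$ and write
\begin{gather*}
x_k=X_{k\ell},\qquad s_k=|\pi x_k|,\qquad\Gamma_k=\Phi_{(k+1)\ell,k\ell},\qquad
\xi_k=\sup_{k\ell\le t\le(k+1)\ell}|X_t-\Phi_{t,k\ell}x_k|,\\
q_k=1+\int_{k\ell}^{(k+1)\ell}F_t\d t,\qquad J_N=\sum_{k<N}q_k .
\end{gather*}
These variables need not be integrable, so we work with truncations.

\begin{lem}\label{trunc}
For every $r\ge1$,
\begin{equation}\label{cond}
\E_k(\xi_k^2\wedge r)+|\pi'x_k|^2\wedge r\le c\,\E_k(q_k\wedge r),\qquad\E_k\big((\xi_k/q_k)^2\big)\le c .
\end{equation}
Consequently, almost surely, for all large $N$,
\begin{equation}\label{sums}
\sum_{k<N}\Big(\E_k(q_k\wedge r)+\xi_k^2\wedge r+|\pi'x_k|^2\wedge r+\frac{\xi_k}{q_k}\Big)\le cJ_N .
\end{equation}
\end{lem}

\begin{proof}
The process $X_t-\Phi_{t,k\ell}x_k$ solves \eqref{state} from $0$ at time $k\ell$. Switch the control off when $\int_{k\ell}^t|u_s|^2\d s$ reaches $r$, and let $\xi^{(r)}$ be the supremum of the norm of the resulting solution over the block. Then
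\[
\E_k\big((\xi^{(r)})^2\big)\le c\,\E_k(q_k\wedge r),\qquad\xi^{(r)}=\xi_k\ \text{ on }\{q_k\le r\}.
\]
Thus $\xi_k^2\wedge r\le(\xi^{(r)})^2+q_k\wedge r$, which bounds the first term in \eqref{cond}. Splitting according to $2^{j-1}\le q_k<2^j$ gives
\[
\E_k\big((\xi_k/q_k)^2\big)\le\sum_{j\ge1}4^{1-j}\,\E_k\big((\xi^{(2^j)})^2\big)\le c .
\]
Next, $\int_{k\ell}^{(k+1)\ell}|H_t\Phi_{t,k\ell}x_k|^2\d t\le c(q_k+\xi_k^2)$. By Proposition \ref{expand}(i), this integral is at least $\delta|\pi'x_k|^2$ with conditional probability at least $\delta$. Truncating at $r$ and applying $\E_k$ completes \eqref{cond}. Finally, \eqref{sums} follows from \eqref{lln}, applied to $q_k\wedge r$, $\xi_k^2\wedge r$ and $\xi_k/q_k$, because $J_N\ge N$.
\end{proof}

The next estimate is the basis of the paper. It is essential that the constant in front of $J_N$ does not depend on $r$.

\begin{prop}\label{key}
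For every pair and every $r\ge1$, almost surely, for all large $N$,
\begin{equation}\label{keyineq}
\sum_{k<N}|\pi X_{k\ell}|^2\wedge r\le cJ_N+cr\log\big(1+|\pi X_{N\ell}|^2\big).
\end{equation}
If $\cN=\cO$, the last term can be omitted.
\end{prop}

\begin{proof}
If $\cN=\cO$, this is contained in \eqref{sums}. So assume $\gamma<\infty$. Put $s_k'=|\pi\Gamma_kx_k|$ and $\alpha_k=\log(s'_k/s_k)$, with $\alpha_k=0$ if $s_k=0$. Then
\[
|s_{k+1}-s_k'|\le\xi_k,\qquad|\alpha_k|\le\log\max(|\Gamma_k|,|\Gamma_k^{-1}|),
\]
and Proposition \ref{expand}(ii) gives
\begin{equation}\label{alpha}
\E_k\alpha_k\ge\gamma\ell+1-c\,\one_{\{|\pi'x_k|\ge\delta s_k\}} .
\end{equation}

Let $f(s)=r\log(1+s^2/r)$. As a function of $\log s$ it is convex. Its derivative in that variable is $2rs^2/(r+s^2)$, which lies between $s^2\wedge r$ and $2(s^2\wedge r)$. Therefore $|f(s_k')-f(s_k)|\le2r|\alpha_k|$, and convexity and \eqref{alpha} give
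\begin{equation}\label{drift}
\E_k\big(f(s'_k)-f(s_k)\big)\ge s_k^2\wedge r-c\big(|\pi'x_k|^2\wedge r\big).
\end{equation}

To account for the control, we use that for $s,s'\ge0$, $|s-s'|\le e$ and $0<\vartheta\le1$,
\begin{equation}\label{elem}
f(s')-f(s)\le\vartheta\big((s')^2\wedge r\big)+\frac2\vartheta f(e).
\end{equation}
By scaling it suffices to check this for $r=1$ and $s\le s'$. If $e\ge1$, then $1+(s')^2\le2(1+s^2)(1+e^2)$, so the left side is at most $2f(e)$. If $e\le1$, it is at most $2(s'\wedge1)e\le\vartheta(s'\wedge1)^2+e^2/\vartheta$, and $e^2\le2f(e)$.

Choose $\vartheta=1/(2\E(1+|\Gamma_0|^2))$, so that $\vartheta\E_k((s_k')^2\wedge r)\le\frac12(s_k^2\wedge r)$. By \eqref{elem},
\[
f(s_{k+1})-f(s_k)\ge\Big[f(s'_k)-f(s_k)-\vartheta\big((s_k')^2\wedge r\big)\Big]-cf(\xi_k).
\]
The brackets are bounded in $L^2$. Summing, and using \eqref{lln}, \eqref{drift} and \eqref{sums}, we obtain for large $N$
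\[
\frac12\sum_{k<N}s_k^2\wedge r\le f(s_N)+cJ_N+c\sum_{k<N}f(\xi_k).
\]
Take $r'\ge1$ so large that $f(s)\le\sqrt s$ whenever $s^2\ge r'$. Since $f(s)\le s^2$ for all $s$,
\[
f(\xi_k)\le\xi_k^2\wedge r'+\sqrt{\xi_k}\le\xi_k^2\wedge r'+\frac{\xi_k}{q_k}+q_k .
\]
By \eqref{sums} with $r'$ in place of $r$, we get $\sum_{k<N}f(\xi_k)\le cJ_N$ for large $N$. This proves \eqref{keyineq}.
\end{proof}

For $\gamma=0$, the constraint $\Lambda(X)\le\gamma$ makes the last term of \eqref{keyineq} negligible. For positive $\gamma$ the same is true along trajectories of finite average cost.

\begin{prop}\label{escape}
Let $\gamma<\infty$. Almost surely on the event $\{\Lambda(X)\le\gamma,\ J_N=O(N)\}$, we have $\log^+|\pi X_{N\ell}|=o(N)$.
\end{prop}

\begin{proof}
On this event, \eqref{sums} gives $\xi_k=O(k^2)$. Using \eqref{sums} for every integer $r$, we also get $\sum_{k<N}\one_{\{|\pi'x_k|\ge k\}}=o(N)$. Moreover $\alpha_k=o(k)$, and \eqref{lln} applies to $\alpha_k$.

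Suppose that for some $\eps\in(0,\frac12)$ there are infinitely many $j$ with $\log s_j\ge2\eps j$. Take such a $j$, large, and suppose that $\log s_k\ge\eps k$ for $j\le k<N$. For these $k$ we have $\delta s_k\ge k$ and $\xi_k/s_k'\le e^{-\eps k/2}\le\frac12$. Hence, by \eqref{alpha},
\[
\log s_{k+1}\ge\log s_k+\alpha_k-2e^{-\eps k/2},\qquad\E_k\alpha_k\ge\gamma\ell+1-c\,\one_{\{|\pi'x_k|\ge k\}} .
\]
Summation gives
\[
\log s_N\ge2\eps j+(\gamma\ell+1)(N-j)-o(N),
\]
where the error is uniform in $j\le N$. If $j$ is large enough, the right side is at least $\eps N$ for all $N\ge j$. By induction the inequality then holds for all $N\ge j$. This forces $\Lambda(X)\ge\gamma+1/\ell$, a contradiction.
\end{proof}

We call a pair \emph{random periodic modulo $\cN$} if $u$ is random periodic and $\pi X_{k\tau}=(\pi X_0)\circ\theta_{k\tau}$ for all $k$. Every random periodic pair has this property.

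\begin{cor}\label{rigid}
Let $(X,u)$ be random periodic modulo $\cN$, with $\E\int_0^\tau F_t\d t<\infty$. Then
\begin{equation}\label{second}
\E|\pi X_0|^2\le c\Big(1+\E\int_0^\tau F_t\d t\Big).
\end{equation}
Moreover $\Lambda(X)\le\gamma$ and $\frac1T\int_0^TF_t\d t\to\frac1\tau\E\int_0^\tau F_t\d t$ a.s.
\end{cor}

\begin{proof}
The process $F$ is random periodic, so its averages converge by Birkhoff's theorem. By recurrence, $|\pi X_{N\ell}|$ is bounded along a random subsequence. Divide \eqref{keyineq} by $N$ and pass to the limit along it. This bounds $\E(|\pi X_0|^2\wedge r)$ by the right side of \eqref{second}. Now let $r\to\infty$ and apply Lemma \ref{growth}.
\end{proof}

\section{Random periodic solutions to stochastic Riccati equations}

The upper and lower pathwise costs of a pair are the random variables
\[
\mathcal E(X,u)=\limsup_{T\to\infty}\frac1T\int_0^TF_t\d t,\qquad
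\underline{\mathcal E}(X,u)=\liminf_{T\to\infty}\frac1T\int_0^TF_t\d t .
\]

\textbf{Problem (P-LQE)$_\gamma$.} Find a pair $(X^*,u^*)$ with $\Lambda(X^*)\le\gamma$ and $\mathcal E(X^*,u^*)<\infty$ a.s., such that every pair $(X,u)$ satisfies
\[
\mathcal E(X,u)\ge\mathcal E(X^*,u^*)\qquad\text{a.s.\ on }\{\Lambda(X)\le\gamma\}.
\]

Such a pair is called \emph{optimal}. The associated stochastic Riccati equation is
\begin{equation}\label{ric}
\begin{aligned}
\d K={}&-\big(KA+A^\top K+(C^i)^\top KC^i+L^iC^i+(C^i)^\top L^i\\
&\qquad+H^\top H-\Theta^\top\cR\Theta\big)\d t+L^i\d W^i,
\end{aligned}
\end{equation}
where
\[
\cR=I_m+(D^i)^\top KD^i,\qquad\Theta=-\cR^{-1}\big(B^\top K+(D^i)^\top(KC^i+L^i)\big).
\]
By a \emph{solution} we mean an $\mathbb F^0$-adapted one, with $K$ bounded, continuous and positive semidefinite, and with $L$ square integrable on bounded intervals. The equation does not involve $\gamma$, and it may have several random periodic solutions.

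We use the following theorem of Tang \cite{ta,ta2} (see also \cite[Theorem 2.3]{gm1}), valid for bounded adapted coefficients. For every $T>0$ and every deterministic $M\ge0$, equation \eqref{ric} has a unique solution on $[0,T]$ with $K_T=M$. It satisfies
\begin{equation}\label{tang}
\langle K_tx,x\rangle=\essinf_u\E\Big(\int_t^TF^0_s\d s+\langle MX_T,X_T\rangle\,\Big|\,\sF_t\Big),
\end{equation}
the infimum being over square integrable homogeneous pairs with $X_t=x$. The feedback $u=\Theta X$ produces a square integrable control, which is the unique minimizer.

Let $\cT M=K_0$ for $T=\tau$. Random periodic solutions of \eqref{ric} correspond exactly to fixed points of $\cT$. By \eqref{tang}, $\cT$ is monotone. It is also locally Lipschitz, since the minimizer satisfies $\E|X_\tau|^2\le c(1+|M|)|x|^2$. To find the relevant fixed point we need a mean-square form of Proposition \ref{key}.

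\begin{lem}\label{ms}
Let a homogeneous pair have a deterministic initial state and satisfy $\E\int_0^{N\ell}|u_t|^2\d t<\infty$. Then
\[
\sum_{k<N}\E|\pi X_{k\ell}|^2\le c\,\E\int_0^{N\ell}F^0_t\d t+\E|\pi X_{N\ell}|^2 .
\]
\end{lem}

\begin{proof}
Proposition \ref{expand}(ii) and Jensen's inequality give $\E|\pi\Phi_\ell x|^2\ge4|\pi x|^2-4\delta^{-2}|\pi'x|^2$ for all $x$. In the notation of Section 3, $s_{k+1}^2\ge\frac12|\pi\Gamma_kx_k|^2-\xi_k^2$. Hence
\[
\E s_{k+1}^2-\E s_k^2\ge\E s_k^2-c\,\E\big(|\pi'x_k|^2+\xi_k^2\big).
\]
By the $L^2$ estimate for the state equation and Proposition \ref{expand}(i), the last expectation is at most $c\,\E\int_{k\ell}^{(k+1)\ell}F^0_t\d t$. Sum over $k$.
\end{proof}

\begin{prop}\label{riccati}
The system is stabilizable modulo $\cN$ if and only if \eqref{ric} has a random periodic solution with $\ker K_0=\cN$. This solution is unique. The fundamental matrix $\Psi$ of its closed-loop system,
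\[
\d\Psi=(A+B\Theta)\Psi\d t+(C^i+D^i\Theta)\Psi\d W^i,\qquad\Psi_0=I_n,
\]
satisfies
\begin{equation}\label{psi}
\Psi z=\Phi z\ \text{ and }\ \Theta\Psi z=0\quad(z\in\cN),\qquad\E|\pi\Psi_{k\tau}|^2\le ce^{-k/c}.
\end{equation}
\end{prop}

\begin{proof}
Assume stabilizability. For $\eps>0$ put $\cT_\eps M=\cT M+\eps\pi$. The iterates $\cT_\eps^k0$ increase. Applying \eqref{tang} on successive periods, we see that every stabilizing pair from $x$ satisfies
\[
\langle(\cT_\eps^k0)x,x\rangle\le\E\int_0^\infty F^0_t\d t+\eps\sum_{j\ge0}\E|\pi X_{j\tau}|^2<\infty .
\]
So the iterates converge to a fixed point $M_\eps$ of $\cT_\eps$. Taking $u=0$ shows that $M_\eps$ vanishes on $\cN$. Now use on each period the feedback that is optimal for the terminal weight $M_\eps$. For the resulting pair,
\[
\E\int_0^\infty F^0_t\d t+\eps\sum_{j\ge0}\E|\pi X_{j\tau}|^2\le\langle M_\eps x,x\rangle .
\]
In particular $\E|\pi X_{N\ell}|^2\to0$, and Lemma \ref{ms} gives $|\pi x|^2\le c\langle M_\eps x,x\rangle$, with $c$ independent of $\eps$. As $\eps\downarrow0$, $M_\eps$ decreases to a fixed point of $\cT$ whose kernel is $\cN$.

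Conversely, let $M$ be a fixed point with kernel $\cN$. From $z\in\cN$ the control $0$ has cost $0$ in \eqref{tang}, so it is the minimizer. This is the first part of \eqref{psi}. The closed-loop pair from $x$ satisfies
\begin{equation}\label{energy}
\langle Mx,x\rangle=\E\int_0^{k\tau}F^0_t\d t+\E\langle M\Psi_{k\tau}x,\Psi_{k\tau}x\rangle .
\end{equation}
Both terms on the right side in Lemma \ref{ms} are therefore bounded, and $\sum_k\E|\pi\Psi_{k\ell}|^2<\infty$. Since $\pi\Psi_\tau=\pi\Psi_\tau\pi$, the matrix $\pi\Psi_{k\tau}$ is the product of the i.i.d.\ matrices $(\pi\Psi_\tau)\circ\theta_{j\tau}$, $j<k$. Thus $\E|\pi\Psi_{k\tau}|^2$ is submultiplicative, and it decays exponentially. This proves \eqref{psi} and stabilizability.

If $M'$ is another fixed point with kernel $\cN$, use the same pair in \eqref{tang} with $T=k\tau$ and terminal weight $M'$. Letting $k\to\infty$ gives $M'\le M$. By symmetry $M'=M$.
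\end{proof}

In the rest of this section the system is stabilizable modulo $\cN$, and $(K,L)$ is the solution just found. The affine terms lead to the BSDE
\begin{equation}\label{eta}
\begin{aligned}
\d\eta={}&-\big((A+B\Theta)^\top\eta+(C^i+D^i\Theta)^\top(\zeta^i+K\sigma^i)\\
&\qquad+Kb+L^i\sigma^i+H^\top h\big)\d t+\zeta^i\d W^i,
\end{aligned}
\end{equation}
and to the quantities
\begin{gather}
v=-\cR^{-1}\big(B^\top\eta+(D^i)^\top(K\sigma^i+\zeta^i)\big),\notag\\
V=\frac1\tau\E\int_0^\tau\big(|h|^2+\langle K\sigma^i,\sigma^i\rangle+2\langle\eta,b\rangle+2\langle\zeta^i,\sigma^i\rangle-\langle\cR v,v\rangle\big)\d t .\label{value}
\end{gather}
Let $\pi_t$ be the orthogonal projection onto $(\Phi_t\cN)^\perp$, so that $\pi_{k\tau}=\pi$.

\begin{prop}\label{field}
Assume stabilizability modulo $\cN$. There are a random periodic solution $(\eta,\zeta)$ of \eqref{eta} and a random periodic field $U_t(x)=\langle K_tx,x\rangle+2\langle\eta_t,x\rangle+\kappa_t$ with the following properties. We have $V\ge0$, $U_t\ge1$ and
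\begin{equation}\label{compare}
c^{-1}(1+|\pi_tx|^2)\le U_t(x)\le c(1+|\pi_tx|^2).
\end{equation}
For every pair, the process $Y_t=U_t(X_t)$ satisfies
\begin{equation}\label{square}
\d Y=\big(V-F+|\cR^{1/2}(u-\Theta X-v)|^2\big)\d t+Z^i\d W^i,\qquad|Z|^2\le\varpi Y^2+cY|u|^2 .
\end{equation}
Here $\varpi\ge1$ is random periodic, and $\E(\int_\varrho^\tau\varpi_t\d t|\sF_\varrho)\le c$ for all stopping times $\varrho\le\tau$.
\end{prop}

\begin{proof}
Add a constant coordinate to the state. Then \eqref{state} and \eqref{cost} become a homogeneous system for $\hat X=(X,1)$, with
\[
\hat A=\begin{pmatrix}A&b\\0&0\end{pmatrix},\quad
\hat C^i=\begin{pmatrix}C^i&\sigma^i\\0&0\end{pmatrix},\quad
\hat B=\begin{pmatrix}B\\0\end{pmatrix},\quad
\hat D^i=\begin{pmatrix}D^i\\0\end{pmatrix},\quad
\hat H=(H\ \ h).
\]
For $g\in\cN^\perp$, choose a constant $\kappa$ so large that
\[
U^g(x):=\langle K_0x,x\rangle+2\langle g,x\rangle+\kappa\ge1+\tfrac12\langle K_0x,x\rangle .
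\]
Let $(\hat K,\hat L)$ solve the Riccati equation of the enlarged system on $[0,\tau]$, with the matrix of $U^g$ as terminal value. Its upper left block is $(K,L)$, by uniqueness. Its upper right block $(\eta,\zeta)$ solves \eqref{eta} with $\eta_\tau=g$. The drift of its lower right block is minus the integrand in \eqref{value}, and its feedback is $\Theta X+v$.

We first choose $g$ so that $\eta_0=g$. For the bilinear form of the cost, the optimal pair from $(x,0)$ is orthogonal to all square integrable pairs from $(0,0)$. Hence $\langle\eta_0,x\rangle$ is its product with any such pair from $(0,1)$. Taking the uncontrolled solution $X^\circ$ of \eqref{state} from $0$, we find
\[
\langle\eta_0,x\rangle=\E\Big(\int_0^\tau\langle H\Psi x,HX^\circ+h\rangle\d t+\langle\Psi_\tau x,K_0X^\circ_\tau+g\rangle\Big).
\]
The right side vanishes for $x\in\cN$. So $g\mapsto\eta_0$ is an affine map of $\cN^\perp$, with linear part $(\E\pi\Psi_\tau)^\top$. Its powers $(\E\pi\Psi_{k\tau})^\top$ tend to $0$ by \eqref{psi}, so the map has a unique fixed point $g$. For this $g$,
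\begin{equation}\label{bellman}
\min_u\E\Big(\int_0^\tau F_t\d t+U^g(X_\tau)\Big)=U^g(x)+\tau V,\qquad X_0=x .
\end{equation}
Iteration shows that $U^g+k\tau V\ge0$ for all $k$, so $V\ge0$. Set
\[
U_t(x)=\langle\hat K_t(x,1),(x,1)\rangle+Vt,\qquad0\le t\le\tau .
\]
Then $U_0=U_\tau$ is deterministic, and all these processes extend random periodically. It\^o's formula gives the equation in \eqref{square}, with
\begin{equation}\label{Z}
Z^i=\big\langle(\hat L^i+\hat K\hat C^i+(\hat C^i)^\top\hat K)\hat X,\hat X\big\rangle+2\langle\hat K\hat X,\hat D^iu\rangle .
\end{equation}

For $z\in\cN$, the zero control from $(\Phi_tz,0)$ at time $t$ costs nothing. Hence
\begin{equation}\label{kernel}
\hat K_t(\Phi_tz,0)=0 ,
\end{equation}
which gives the upper bound in \eqref{compare}. Any square integrable pair with $X_t=x$ satisfies
\[
\E\big(|\pi\Phi_{\tau,t}x|^2\big|\sF_t\big)\le c\,\E\Big(1+\int_t^\tau|u_s|^2\d s+|\pi X_\tau|^2\,\Big|\,\sF_t\Big).
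\]
By \eqref{tang} for the enlarged system, $U_t(x)\ge1$ and the left side is at most $cU_t(x)$. Since $\Phi_{\tau,t}^{-1}\cN=\Phi_t\cN$, we have $|\pi_tx|\le|\Phi_{\tau,t}^{-1}|\,|\pi\Phi_{\tau,t}x|$. The conditional Cauchy--Schwarz inequality now gives the lower bound in \eqref{compare}.

The martingale part of \eqref{kernel} vanishes, so $(\hat L^i+\hat K\hat C^i)(\Phi_tz,0)=0$ a.e. Thus the symmetric matrix in the first term of \eqref{Z} vanishes on $\Phi_t\cN\times\{0\}$. By \eqref{compare}, that term is bounded by $c(1+|\hat L|)Y$. Also $|\hat K\hat X|^2\le cY$. This proves the bound on $Z$, with $\varpi=c(1+|\hat L|^2)$.

Finally, apply It\^o's formula to the bounded process $\tr(\hat K^2)$. The quadratic term of the Riccati equation contributes the trace of a product of two positive semidefinite matrices, which is nonnegative. So the drift is at least $\frac12|\hat L|^2-c$, and the conditional bound on $\varpi$ follows.
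\end{proof}

\section{The explicit optimal controls}

We first treat the stabilizable case, beginning with the cost of the feedback
\begin{equation}\label{feedback}
u_t=\Theta_tX_t+v_t .
\end{equation}

\begin{prop}\label{upper}
Assume stabilizability modulo $\cN$. For every $\sF_0$-measurable initial state, the pair defined by \eqref{feedback} satisfies $\Lambda(X)\le\gamma$ and $\mathcal E=\underline{\mathcal E}=V$ a.s. For some square integrable initial state $y^*$ with values in $\cN^\perp$, it is random periodic modulo $\cN$, with $\E\int_0^\tau F_t\d t=\tau V$.
\end{prop}

\begin{proof}
The closed-loop state is $\Psi_tX_0+\bar X_t$, where $\bar X$ is the closed-loop state from $0$. By \eqref{psi} and independence, the series
\begin{equation}\label{series}
y^*=\sum_{k\ge0}\pi\,(\Psi_{k\tau}\circ\theta_{-k\tau})(\bar X_\tau\circ\theta_{-(k+1)\tau})
\end{equation}
converges in $L^2$. It is $\sF_0$-measurable and satisfies $y^*\circ\theta_\tau=\pi(\Psi_\tau y^*+\bar X_\tau)$. By the first part of \eqref{psi}, the closed-loop pair from $y^*$ is random periodic modulo $\cN$. Given $\sF_0$, it attains the minimum in \eqref{bellman}. Since $U^g(X_\tau)=U^g(y^*)\circ\theta_\tau$, taking expectations gives $\E\int_0^\tau F_t\d t=\tau V$. Corollary \ref{rigid} proves the assertions for this pair.

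Any other closed-loop pair differs from it by $(\Psi x,\Theta\Psi x)$ with $x=X_0-y^*$. For $x$ in a basis of $\R^n$, \eqref{energy} and Lemma \ref{growth} show that $\int_0^\infty F^0_t\d t<\infty$ and $\Lambda(\Psi x)\le\gamma$ a.s. By linearity this holds for all $x$ simultaneously. Adding such a pair changes neither the average cost nor the growth bound.
\end{proof}

Next we complete the square along an arbitrary trajectory.

\begin{prop}\label{lower}
Assume stabilizability modulo $\cN$. Let $0<\eps<1$ and $r=\eps^{-1}e^{2/\eps}$. For every pair, almost surely, for all large $N$ and $T=N\ell$,
\begin{equation}\label{lowerineq}
\begin{aligned}
\int_0^TF_t\d t\ge{}&VT+\int_0^T|u_t-\Theta_tX_t-v_t|^2\one_{\{Y_t\le1/\eps\}}\d t\\
&-c\eps J_N-cr\log\big(1+|\pi X_T|^2\big).
\end{aligned}
\end{equation}
Consequently $\underline{\mathcal E}(X,u)\ge V$ a.s.\ on $\{\log^+|\pi X_{N\ell}|=o(N)\}$. If $\cN=\cO$, the logarithmic term can be omitted, and $\underline{\mathcal E}(X,u)\ge V$ a.s.
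\end{prop}

\begin{proof}
Take $\psi\in C^1(\R)$ with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[2,\infty)$ and $-1\le\psi'\le0$. Define $\phi(y)=\int_0^y\psi(\eps\log(\eps s))\d s$. Then $\phi$ is bounded, and
\[
0\le\phi'\le1,\qquad\phi'=1\text{ on }(0,1/\eps],\qquad\phi'=0\text{ on }[r,\infty),\qquad|\phi''(y)|\le\eps/y .
\]
By \eqref{square} and $F\ge0$,
\[
\int_0^TF\d t\ge\int_0^T\phi'(Y)\big(V+|u-\Theta X-v|^2\big)\d t+\frac12\int_0^T\phi''(Y)|Z|^2\d t+\mathcal M_T-\phi(Y_T),
\]
where $\mathcal M_T=\int_0^T\phi'(Y)Z^i\d W^i$. Put $I_T=\int_0^T\big(\varpi(Y\wedge r)+|u|^2\big)\d t$. We have $1-\phi'(Y)\le\eps(Y\wedge r)$, and the bound on $Z$ gives
\[
\int_0^T|\phi''(Y)||Z|^2\d t\le c\eps I_T,\qquad\langle\mathcal M\rangle_T\le crI_T .
\]
By the law of large numbers for local martingales, $|\mathcal M_T|\le\eps I_T+O(1)$. Therefore
\begin{equation}\label{almost}
\int_0^TF\d t\ge VT+\int_0^T|u-\Theta X-v|^2\one_{\{Y\le1/\eps\}}\d t-c\eps I_T-O(1).
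\end{equation}

It remains to estimate $I_T$. Let $Y^*$ be a nonnegative, nondecreasing, continuous adapted process on $[k\ell,(k+1)\ell]$. Apply the conditional bound on $\varpi$ at the first time $Y^*$ exceeds a level, and integrate over the level. This gives
\[
\E_k\int_{k\ell}^{(k+1)\ell}Y^*_t\varpi_t\d t\le c\,\E_kY^*_{(k+1)\ell} .
\]
Let $a_k=\int_{k\ell}^{(k+1)\ell}\varpi(Y\wedge r)\d t$. The choice $Y^*_t=\int_{k\ell}^t\varpi_s\d s$ shows that $\E a_k^2\le cr^2$. Next take for $Y^*$ the running maximum of $Y\wedge r$ on the block. Since $|\pi_tX_t|\le|\Phi_{t,k\ell}|s_k+\xi_k$ there, \eqref{compare} and \eqref{cond} give
\[
\E_ka_k\le c(s_k^2\wedge r)+c\,\E_k(q_k\wedge r).
\]
By \eqref{lln}, \eqref{sums} and Proposition \ref{key}, for large $N$,
\[
I_{N\ell}\le cJ_N+cr\log\big(1+|\pi X_{N\ell}|^2\big),
\]
without the last term if $\cN=\cO$. Together with \eqref{almost}, this proves \eqref{lowerineq}.

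For the consequences, insert $J_N=N+\int_0^TF\d t$, divide by $T$, and let $N\to\infty$ and then $\eps\downarrow0$ along a sequence. Since $F\ge0$, the lower limit may be computed along $T=N\ell$.
\end{proof}

We now drop the stabilizability assumption. We say that the noise is \emph{nondegenerate} if, for some $\delta_0>0$ and a.e.\ $(t,\omega)$,
\begin{equation}\label{nd}
\sum_{i=1}^d\langle e,C^i_tx+D^i_tu+\sigma^i_t\rangle^2\ge\delta_0|e|^2\qquad\text{for all }e,x\in\R^n,\ u\in\R^m .
\end{equation}
This holds if some components of $W$ enter \eqref{state} additively, with uniformly positive definite covariance.

\begin{thm}\label{main}
Assume \textbf{\emph{(A)}} and let $\gamma\in[0,\infty]$. There is a constant $V_\gamma\in[0,\infty]$, which depends on $\gamma$ only through $\cN_\gamma$, with the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item Every pair satisfies $\mathcal E(X,u)\ge V_\gamma$ a.s.\ on $\{\Lambda(X)\le\gamma\}$. If $\gamma=0$ or $\cN_\gamma=\cO$, the same is true of $\underline{\mathcal E}(X,u)$.
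\item $V_\gamma<\infty$ if and only if there are $a\in\R^n$ and an $\mathbb F^0$-adapted square integrable control on $[0,\tau]$ for which the solution of \eqref{state} satisfies
\begin{equation}\label{coset}
X_0=a,\qquad X_\tau\in a+\cS_\gamma\quad\text{a.s.}
\end{equation}
In this case Problem (P-LQE)$_\gamma$ has an optimal pair of cost $V_\gamma$ that is random periodic modulo $\cN_\gamma$. It also has an optimal pair starting from each point of some coset of $\cS_\gamma$.
\item If the system is stabilizable modulo $\cN_\gamma$, let $(K,L)$ be the random periodic solution of \eqref{ric} with $\ker K_0=\cN_\gamma$, and let $(\eta,\zeta)$ be as in Proposition \ref{field}. Then $V_\gamma$ is given by \eqref{value}, and the feedback \eqref{feedback} is optimal from every initial state.
\item If the noise is nondegenerate, then $V_\gamma<\infty$ if and only if the system is stabilizable modulo $\cN_\gamma$.
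\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the lower bound.} For an integer $p\ge1$, introduce a second control $w\in\R^n$. Add $p^{-1}w_t$ to the drift of \eqref{state} and $|w_t|^2$ to \eqref{cost}. Call this the $p$-system. It has the same $\Phi$, $\cO$, $\cN$ and $\ell$. It is stabilizable, by $u=0$ and $w=-p\lambda X$ with $\lambda$ large. Let $V^{(p)}$ be its constant \eqref{value}, and define
\[
V_\gamma=\sup_pV^{(p)} .
\]
This depends on $\gamma$ only through $\cN$. A pair of the original system is a pair of every $p$-system, with $w=0$. By Proposition \ref{lower},
\begin{equation}\label{lb}
\underline{\mathcal E}(X,u)\ge V_\gamma\quad\text{a.s.\ on }\{\log^+|\pi X_{N\ell}|=o(N)\},
\end{equation}
and the inequality holds a.s.\ if $\cN=\cO$. This proves (i) if $\gamma=0$ or $\cN=\cO$. In the other cases, $\mathcal E<\infty$ means that $J_N=O(N)$, and (i) follows from \eqref{lb} and Proposition \ref{escape}.

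\emph{Step 2: attainment.} Suppose that $V_\gamma<\infty$. Let $y^p$ and $(u^p,w^p)$ be the initial state and the control of the pair, random periodic modulo $\cN$, that Proposition \ref{upper} provides for the $p$-system. Its expected cost over $[0,\tau]$ is at most $\tau V_\gamma$. The same state, with control $(u^p,w^p/p)$, is a pair of the $1$-system with no larger cost. By \eqref{second} for the $1$-system, $y^p$ is bounded in $L^2$.

Along a subsequence, $(y^p,u^p|_{[0,\tau]})$ converges weakly in $L^2$ to some $(y,u)$, and $w^p/p\to0$ in $L^2$. The state on $[0,\tau]$ is a continuous affine function of these data, and the expected cost is weakly lower semicontinuous. So the solution of \eqref{state} from $y$ with control $u$ satisfies
\[
\pi X_\tau=y\circ\theta_\tau,\qquad\E\int_0^\tau F_t\d t\le\tau V_\gamma .
\]
Extend $u$ random periodically. By invariance of $\cN$ and induction, $\pi X_{k\tau}=y\circ\theta_{k\tau}$ for all $k$. By Corollary \ref{rigid} and (i), this pair $(X,u)$ is optimal, with cost $V_\gamma$.

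\emph{Step 3: necessity of \eqref{coset}.} Keep this pair. Let $a=\E y$, and let $\mathcal L\subset\cN^\perp$ be the range of the covariance matrix of $y$, so that $y\in a+\mathcal L$ a.s. We show that $\mathcal L\subset\cS_\gamma$.

For $x\in\mathcal L$ there is a centered scalar $\alpha\in L^2(\sF_0)$, linear in $x$, with $\E(\alpha y)=x$. Integrate out the past by setting
\[
\tilde X_t=\E(\alpha X_t|\sF_{0,\infty}),\qquad\tilde u_t=\E(\alpha u_t|\sF_{0,\infty}).
\]
As $\alpha$ is independent of $\sF_{0,\infty}$, this operation is bounded on $L^2$. It commutes with the coefficients and with the integrals in \eqref{state}, and it annihilates $\sF_{0,\infty}$-measurable variables. So $(\tilde X,\tilde u)$ is a locally square integrable $\mathbb F^0$-adapted homogeneous pair from $x$, and
\[
\pi\tilde X_{k\tau}=\E\Big(\alpha\,\big(y-\E(y|\sF_{-k\tau,0})\big)\circ\theta_{k\tau}\,\Big|\,\sF_{0,\infty}\Big).
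\]
This vector lies in $\mathcal L$, and it tends to $0$ in $L^2$ by martingale convergence. Hence for some $k$ we have $\E|\pi\tilde X_{k\tau}|^2\le\frac12|x|^2$ for all $x\in\mathcal L$. Repeat this control on successive intervals of length $k\tau$, each time with the current value of $\pi\tilde X$ in place of $x$. The result is a stabilizing pair, so $\mathcal L\subset\cS_\gamma$.

It follows that $X_\tau\in a+\cS_\gamma$ a.s. The conditional expectation of $(X,u)$ given $\sF_{0,\infty}$ therefore satisfies \eqref{coset}. Now choose stabilizing pairs linearly in their initial state, with zero control on $\cN$. For $x\in a+\cS_\gamma$, add to $(X,u)$ the stabilizing pair from $x-y$. That pair has finite total cost and growth rate at most $\gamma$, so the sum is an optimal pair from $x$.

\emph{Step 4: sufficiency of \eqref{coset}.} Given $\sF_{k\tau}$, the remainder of a stabilizing pair is again stabilizing. Hence its state lies in $\cS_\gamma$ at all times $k\tau$. With the linear choice above, fix $k$ such that $\E|\pi X_{k\tau}|^2\le\frac14|\pi X_0|^2$ for all initial states in $\cS_\gamma$. By \eqref{coset} and superposition with stabilizing pairs, some square integrable control steers \eqref{state} from $a$ into $a+\cS_\gamma$ at time $k\tau$.

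Start from $a$. On $[jk\tau,(j+1)k\tau]$, use the shift of this control plus the stabilizing control for $X_{jk\tau}-a$. Then $X_{jk\tau}\in a+\cS_\gamma$ for all $j$, and
\[
\|\pi(X_{(j+1)k\tau}-a)\|_{L^2}\le\tfrac12\|\pi(X_{jk\tau}-a)\|_{L^2}+\text{const}.
\]
So Lemma \ref{growth} applies, and the expected cost per period is bounded. By Fatou's lemma $\underline{\mathcal E}<\infty$ a.s., and \eqref{lb} gives $V_\gamma<\infty$. This completes (ii).

\emph{Step 5: proof of (iii) and (iv).} Assume stabilizability. Proposition \ref{upper} and (i) give $V_\gamma\le V$. Proposition \ref{lower}, applied to the pair of Step 2, gives $V_\gamma\ge V$. This proves (iii) and one implication in (iv).

For the other, assume \eqref{nd} and \eqref{coset}, and let $e$ be a unit vector orthogonal to $\cS_\gamma$. Write $\d\langle e,X_t\rangle=\beta_t\d t+\d\mathcal M_t$, where $\beta$ is square integrable and $\mathcal M$ is a square integrable martingale. Since $\langle e,X_\tau\rangle$ is deterministic, $\mathcal M_\tau-\mathcal M_{\tau-s}+\int_{\tau-s}^\tau\beta_t\d t$ is $\sF_{\tau-s}$-measurable. Therefore
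\[
\delta_0s\le\E|\mathcal M_\tau-\mathcal M_{\tau-s}|^2\le\E\Big(\int_{\tau-s}^\tau\beta_t\d t\Big)^2\le s\,\E\int_{\tau-s}^\tau\beta_t^2\d t .
\]
This is impossible for small $s$. Hence $\cS_\gamma=\R^n$.
\end{proof}

\begin{rmk}
Under the hypotheses of \cite{wz}, Remark \ref{reduction} gives $\cO=\{0\}$, and the system is stabilizable. The feedback found there is thus almost surely optimal among all adapted controls, with no growth restriction. More generally, if $\gamma=0$ or $\cN_\gamma=\cO$, Fatou's lemma turns (i) into a lower bound for the expected ergodic cost of every pair with $\Lambda(X)\le\gamma$ a.s.
\end{rmk}

We return to random periodic solutions, on which we impose no moment condition.

\begin{thm}\label{rp}
Assume \textbf{\emph{(A)}} and take $\gamma=0$. Every random periodic pair satisfies
\[
\frac1\tau\E\int_0^\tau F_t\d t\ge V_0 .
\]
If the system is stabilizable modulo $\cN_0$ and $\chi(\cN_0)<0$, exactly one random periodic pair $(X^*,u^*)$ attains equality. It is given by the feedback \eqref{feedback}, and every closed-loop state $X$ satisfies $\Lambda(X-X^*)<0$ a.s.
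\end{thm}

\begin{proof}
The inequality follows from Corollary \ref{rigid} and Theorem \ref{main}(i). Under the additional assumptions, $\pi\Psi_{k\tau}$ decays exponentially a.s., by \eqref{psi} and the Borel--Cantelli lemma. The vectors $z_k=(I_n-\pi)\Psi_{k\tau}x$ satisfy
\[
z_{k+1}=G_kz_k+(I_n-\pi)(\Psi_\tau\circ\theta_{k\tau})\pi\Psi_{k\tau}x .
\]
Lemma \ref{forcing}, with some $\beta<0$, gives $\Lambda(\Psi)<0$ a.s. By the subadditive ergodic theorem, the backward products $\Psi_{k\tau}\circ\theta_{-k\tau}$ have the same exponent. As in the classical construction for random affine recursions \cite{bp}, the series \eqref{series} with $\pi$ deleted converges a.s.\ to some $X_0^*$, and $X^*_0\circ\theta_\tau=\Psi_\tau X^*_0+\bar X_\tau$. The closed-loop pair from $X_0^*$ is random periodic. Its cost is $V_0$, and $X-X^*=\Psi(X_0-X_0^*)$ for every closed-loop state $X$.

Let $(X,u)$ be any random periodic pair of cost $V_0$. By \eqref{second}, the logarithmic term in \eqref{lowerineq} is $o(T)$. Dividing by $T$ and using Birkhoff's theorem, we get
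\[
\E\int_0^\tau|u-\Theta X-v|^2\one_{\{Y\le1/\eps\}}\d t\le c\eps .
\]
Letting $\eps\downarrow0$ shows that \eqref{feedback} holds. Then $(X_0-X_0^*)\circ\theta_{k\tau}=\Psi_{k\tau}(X_0-X^*_0)$ is a stationary sequence that tends to $0$. Hence $X_0=X_0^*$.
\end{proof}

When $H=0$ and $h=0$, $V_\gamma$ is the least average control power that holds the growth rate down to $\gamma$.

\begin{cor}\label{dichotomy}
Let $H=0$ and $h=0$, and suppose that the system is irreducible, that is, $\{0\}$ and $\R^n$ are the only invariant subspaces. If $\gamma\ge\chi(\R^n)$, then $V_\gamma=0$. If $0\le\gamma<\chi(\R^n)$, then
\[
V_\gamma=\inf\Big\{\frac1\tau\E\int_0^\tau|u_t|^2\d t:\ (X,u)\text{ is random periodic and }\E|X_0|^2<\infty\Big\},
\]
where $\inf\emptyset=\infty$.
\end{cor}

\begin{proof}
In the first case $\cN_\gamma=\R^n$, and the control $u=0$ respects the growth bound by Lemma \ref{growth}. In the second case $\cN_\gamma=\{0\}$, so pairs that are random periodic modulo $\cN_\gamma$ are random periodic. Apply Corollary \ref{rigid} and Theorem \ref{main}(i), (ii).
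\end{proof}

If the additive noise enters through the control channel, the least power can be expressed by Lyapunov exponents.

\begin{cor}\label{bode}
Let $W=(W',W'')$, where $W''$ is $m$-dimensional, and let $A,B,C^i\in\mathscr B_\tau$ be adapted to $W'$. Consider
\[
\d X=AX\d t+B(u\,\d t+\d W'')+C^iX\d(W')^i,\qquad F=|u|^2,
\]
and assume stabilizability modulo $\cN_\gamma$. Let $\lambda_j$ be the Lyapunov exponents of $\Phi$ on $\R^n/\cN_\gamma$, with multiplicity, and let $K^\dagger$ be the Moore--Penrose inverse of $K$. Then, with $\tilde L^i=L^i+KC^i+(C^i)^\top K$,
\[
V_\gamma=2\sum_j\lambda_j+\frac1{2\tau}\E\int_0^\tau\sum_i\tr\big((K_t^\dagger\tilde L^i_t)^2\big)\d t .
\]
\end{cor}

\begin{proof}
By uniqueness on $[0,\tau]$, $K$ is adapted to $W'$. The forcing terms in \eqref{eta} then vanish, the construction in Proposition \ref{field} gives $\eta=0$, and $\tau V_\gamma=\E\int_0^\tau\tr(B^\top KB)\d t$.

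Let the columns of $\iota$ be an orthonormal basis of $\cN^\perp$, and put $P_t=\iota^\top\Phi_t^\top K_t\Phi_t\iota$. By \eqref{compare}, $K_t$ has kernel $\Phi_t\cN$ and $K^\dagger$ is bounded. So $P_t$ is invertible, and $\pi_t\Phi_t\iota P_t^{-1}\iota^\top\Phi_t^\top\pi_t=K_t^\dagger$. Equation \eqref{ric} gives
\[
\d(\Phi^\top K\Phi)=\Phi^\top KBB^\top K\Phi\,\d t+\Phi^\top\tilde L^i\Phi\,\d(W')^i .
\]
As shown after \eqref{kernel}, $\tilde L^i_t$ vanishes on $\Phi_t\cN$. It\^o's formula now yields
\[
\d\log\det P=\Big(\tr(B^\top KB)-\frac12\sum_i\tr\big((K^\dagger\tilde L^i)^2\big)\Big)\d t+\tr(K^\dagger\tilde L^i)\d(W')^i .
\]
Since $K_\tau=K_0$, the expected increment of $\log\det P$ over $[0,\tau]$ is $2\E\log|\det(\iota^\top\Phi_\tau\iota)|$, which equals $2\tau\sum_j\lambda_j$.
\end{proof}

The integral in Corollary \ref{bode} is nonnegative. For constant $A,B$ and $C^i=0$ it vanishes, and $V_0$ is twice the sum of the positive real parts of the eigenvalues of $A$. This is the formula of \cite{abb,bmf}, up to the normalization of the cost.

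\begin{exam}
Consider
\[
\d X=(aX+u)\d t+\alpha X\d W^1+\beta u\,\d W^2+\d W^3,\qquad F=u^2,
\]
and put $\chi=a-\alpha^2/2$ and $\mu=2a+\alpha^2$. Constant solutions of \eqref{ric} satisfy $\mu K=K^2/(1+\beta^2K)$. If $\mu\beta^2\ge1$, then $\E X_t^2$ is nondecreasing along every square integrable homogeneous pair. Theorem \ref{main} gives
\[
V_\gamma=\begin{cases}
0,&\chi\le\gamma,\\
\mu/(1-\mu\beta^2),&\chi>\gamma,\ \mu\beta^2<1,\\
\infty,&\chi>\gamma,\ \mu\beta^2\ge1 .
\end{cases}
\]
For $\alpha\ne0$, the value $V_0$ jumps as $\chi$ crosses $0$. In the third case the feedback $u=-kX$ makes the Lyapunov exponent negative for large $k$, but no control of finite average power can hold the growth rate down to $\gamma$ with positive probability. If $\chi<0\le\mu$, the optimal random periodic solution has $u=0$ and infinite variance.

Now take $n$ such equations with $\beta=0$, parameters $(a_j,\alpha_j)$ and independent noises, and add their costs. Then
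\[
K=\operatorname{diag}\big(\mu_j\one_{\{\chi_j>\gamma\}}\big),\qquad V_\gamma=\sum_{j:\ \chi_j>\gamma}\mu_j .
\]
The steps of $V_\gamma$ are located at the almost sure exponents $\chi_j$, and their heights are the mean-square exponents $\mu_j$. If $n=2$, $\chi_1<0<\mu_1$ and $\chi_2>0$, the solution selected by $\gamma=0$ is $\operatorname{diag}(0,\mu_2)$. It is neither the minimal nonnegative solution $0$ nor the mean-square stabilizing solution $\operatorname{diag}(\mu_1,\mu_2)$.
\end{exam}

\begin{rmk}
Theorem \ref{main} includes the critical case $\chi(\cN_0)=0$, but the attainment statement of Theorem \ref{rp} does not extend to it. For $\d X=u\,\d t+\d W$ and $F=u^2$ we have $V_0=0$, while no random periodic pair has zero cost. In the critical case we prove only that $V_0$ is a lower bound for the cost of random periodic pairs, and we do not identify their infimum.
\end{rmk}

\begin{thebibliography}{99}

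\bibitem{abb} A. Arapostathis, A. Biswas and V. S. Borkar, Controlled equilibrium selection in stochastically perturbed dynamics, \emph{Ann. Probab.} 46 (2018), 2749--2799.

\bibitem{akg} M. Athans, R. Ku and S. B. Gershwin, The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty, \emph{IEEE Trans. Automat. Control} 22 (1977), 491--495.

\bibitem{bi} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.

\bibitem{bp} P. Bougerol and N. Picard, Strict stationarity of generalized autoregressive processes, \emph{Ann. Probab.} 20 (1992), 1714--1730.

\bibitem{bmf} J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, Feedback stabilization over signal-to-noise ratio constrained channels, \emph{IEEE Trans. Automat. Control} 52 (2007), 1391--1403.

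\bibitem{ddt} P. Dai Pra, G. B. Di Masi and B. Trivellato, Pathwise optimality in stochastic control, \emph{SIAM J. Control Optim.} 39 (2001), 1540--1557.

\bibitem{fk} H. Furstenberg and Y. Kifer, Random matrix products and measures on projective spaces, \emph{Israel J. Math.} 46 (1983), 12--32.

\bibitem{gm1} G. Guatteri and F. Masiero, Infinite horizon and ergodic optimal quadratic control for an affine equation with stochastic coefficients, arXiv:0707.0606.

\bibitem{gm2} G. Guatteri and F. Masiero, Ergodic optimal quadratic control for an affine equation with stochastic and stationary coefficients, arXiv:0804.4362.

\bibitem{he} H. Hennion, Loi des grands nombres et perturbations pour des produits r\'eductibles de matrices al\'eatoires ind\'ependantes, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 265--278.

\bibitem{ku} V. Ku\v{c}era, On nonnegative definite solutions to matrix quadratic equations, \emph{Automatica} 8 (1972), 413--423.

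\bibitem{le} A. Leizarowitz, Infinite horizon stochastic regulation and tracking with the overtaking criterion, \emph{Stochastics} 22 (1987), 117--150.

\bibitem{lt} X. Lin and N. Touzi, Ergodic linear-quadratic optimal control with stochastic coefficients, arXiv:2610.30219.

\bibitem{mwy} H. Mei, Q. Wei and J. Yong, Optimal ergodic control of linear stochastic differential equations with quadratic cost functionals having indefinite weights, arXiv:2004.11088.

\bibitem{ph} A. Pastor and V. Hern\'andez, Differential periodic Riccati equations: existence and uniqueness of nonnegative definite solutions, \emph{Math. Control Signals Systems} 6 (1993), 341--362.

\bibitem{rs} G. Ranade and A. Sahai, Control capacity, arXiv:1701.04187.

\bibitem{ta} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.

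\bibitem{ta2} S. Tang, Dynamic programming for general linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 53 (2015), 1082--1106.

\bibitem{wo} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.

\bibitem{wz} J. Wu and Q. Zhang, The ergodic linear-quadratic optimal control problems with random periodic coefficients, arXiv:2601.08672.

\bibitem{zz} H. Zhao and Z.-H. Zheng, Random periodic solutions of random dynamical systems, \emph{J. Differential Equations} 246 (2009), 2020--2038.

\end{thebibliography}

\end{document}
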